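\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{fullpage}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cO}{\mathcal{O}}
\begin{document}
\title{The distribution of Pearson residuals by a change of variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact law of a Pearson residual is seldom available. For continuous
generalized linear models with $n$ observations, Cordeiro and Simas found its
density to order $n^{-1}$, and a correction which restores the law of the true
residual to that order. We give a short and self-contained proof of both
results. When the other observations are held fixed, the residual increases
with its own response, so its density follows from a change of variable and
one Taylor expansion. Neither characteristic functions nor conditional moments
given the true residual are needed.
\end{abstract}

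\section{Introduction}

A residual is usually judged against the law that it would have if the
parameters were known. Estimation changes this law by terms of order $n^{-1}$,
and in small samples the change is visible in diagnostic plots.

In a continuous generalized linear model (GLM), the responses $Y_1,\ldots,Y_n$
are independent, with Lebesgue densities
\begin{equation}\label{family}
\pi(y;\theta_i,\phi)=\exp[\phi\{y\theta_i-b(\theta_i)\}+c(y,\phi)].
\end{equation}
Thus $Y_i$ has mean $\mu_i=db(\theta_i)/d\theta_i$ and variance $V_i/\phi$,
where $V=d\mu/d\theta$. A twice continuously differentiable link $g$ gives
$g(\mu_i)=\eta_i=\bx_i^T\beta$, where $\bx_i^T$ is the $i$th row of an
$n\times p$ matrix $X$. We regard $\mu$, $\theta$ and $V$ as functions of
$\eta$, denote derivatives in $\eta$ by dashes and put $V^{(m)}=d^mV/d\mu^m$.
Hats mean evaluation at the maximum likelihood estimate (MLE) $\hat\beta$. The
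Pearson residual and the true residual are
$$R_i=\hat V_i^{-1/2}(Y_i-\hat\mu_i)\quad\hbox{and}\quad
\varepsilon_i=V_i^{-1/2}(Y_i-\mu_i).$$

Cox and Snell (1968) expanded the first two moments of general residuals, and
Cordeiro (2004) treated those of $R_i$. Loynes (1969) expanded the density of
a general residual and showed how to correct it. Cordeiro and Simas (2009) made
his formulae explicit for all continuous GLMs. They obtain the mean and
variance of $R_i-\varepsilon_i$ given $\varepsilon_i$ from Loynes' expressions
and the bias formula of Cordeiro and McCullagh (1991). They then expand a
characteristic function, integrate by parts and invert, or alternatively
appeal to Cox and Reid (1987). A second expansion deals with the corrected
residual. Rocha and Simas (2016) also use Loynes' method for nonlinear models,
and we know of no other derivation.

Our aim is a simpler proof of the result of Cordeiro and Simas. The event
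$R_i\le x$ says that $Y_i$ lies below a limit computed from the other
observations. Its probability is therefore the coverage of a prediction limit,
which can be expanded as in Cox (1975) and Barndorff-Nielsen and Cox (1996).
The expansion produces the correction directly. It also bounds the error in
the density, which inversion of an approximate characteristic function does
not do by itself. Refitting with a trial value of one response is familiar
from conformal prediction (Vovk, Gammerman and Shafer, 2005), and El Karoui
(2013) used leave-one-out arguments for the law of residuals in
high-dimensional regression.

Section 2 lists the regularity conditions and three properties of
$\hat\eta_i$. Section 3 states and proves the result. Particular models are
discussed in Section 4, and Section 5 concludes. The three properties are
proved in the Appendix.

\section{Moments and leverage of the fitted predictor}

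Cordeiro and Simas assume the usual regularity conditions of likelihood theory
without listing them. We take these to be the following.
\begin{itemize}
\item[(C1)] $p$, $\beta$ and $\phi$ are fixed, the $\bx_j$ are uniformly
bounded, and the least eigenvalue of $n^{-1}X^TX$ is bounded away from zero.
\item[(C2)] The $\eta_j$ stay in a compact part of an open interval on which
$\mu''$ is continuous, $\mu'\ne0$, and $\theta$ is interior to the natural
parameter space.
\item[(C3)] The parameter set contains a fixed neighbourhood of $\beta$. For
each $r>0$, the MLE exists and $|\hat\beta-\beta|<r$ with probability
$1-o(n^{-1})$.
\end{itemize}
Condition (C3) only excludes distant maxima, and the Appendix verifies it for
concave log-likelihoods and for compact parameter sets. Throughout, $n$ is
large. All $\cO$ and $o$ bounds are nonrandom and uniform in the index of the
observation. An event is \emph{negligible} if its probability is $\cO(n^{-m})$
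for every $m$. By the Cauchy--Schwarz inequality, such events can be ignored
in all the moment calculations below.

Let $w=\mu'^2/V$, $K=\sum_jw_j\bx_j\bx_j^T$ and $z_{ij}=\bx_i^TK^{-1}\bx_j$,
and put
$$B_i=-\frac1{2\phi}\sum_{j=1}^nz_{ij}z_{jj}V_j^{-1}\mu_j'\mu_j''.$$
Both $z_{ij}$ and $B_i$ are $\cO(n^{-1})$. After $\hat\beta$ is redefined on an
event of probability $o(n^{-1})$, the error $d_i=\hat\eta_i-\eta_i$ is
$\cO(n^{-1/3})$ for all data, and
\begin{equation}\label{moments}
E(d_i)=B_i+o(n^{-1}),\qquad E(d_i^2)=z_{ii}/\phi+o(n^{-1}).
\end{equation}
Further, let $N_i=[\mu_i-n^{1/10},\mu_i+n^{1/10}]$. There is an event $A_i$,
determined by the observations other than $Y_i$, on which $\hat\eta_i$ is a
continuously differentiable function of $Y_i\in N_i$, with
\begin{equation}\label{leverage}
\partial\hat\eta_i/\partial Y_i=V_i^{-1}\mu_i'z_{ii}+o(n^{-1}).
\end{equation}
The complement of $D_i=A_i\cap\{Y_i\in N_i\}$ is negligible. These are the
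familiar formulae for the bias (Cordeiro and McCullagh, 1991), the variance
and the leverage (compare Wei, Hu and Fung, 1998).

\section{The densities of Pearson and corrected residuals}

Fix $i$ and write $z=z_{ii}$, $B=B_i$ and $u=V_i^{-1/2}\mu_i'$. Let $F$ be the
distribution function of $\varepsilon_i$ and
$f(x)=V_i^{1/2}\pi(\mu_i+V_i^{1/2}x;\theta_i,\phi)$ its density. When
$V^{-1/2}(y-\mu)$ has the value $x$, its derivative in $\eta$ is
$$e(\eta,x)=-V^{-1/2}\mu'-\tfrac12V^{-1}V^{(1)}\mu'x.$$
Put $h=\partial_\eta e+e\,\partial_xe$, that is,
$$h=-V^{-1/2}\mu''+V^{-3/2}V^{(1)}\mu'^2+\tfrac14\bigl[\{3V^{-2}(V^{(1)})^2
-2V^{-1}V^{(2)}\}\mu'^2-2V^{-1}V^{(1)}\mu''\bigr]x.$$
Let $e_i(x)$ and $h_i(x)$ be the values at $\eta=\eta_i$, and define the
polynomials
$$\theta_x=(B+uzx)e_i(x)+\frac z{2\phi}h_i(x),\qquad
\phi_x^2=\frac z\phi e_i(x)^2.$$
The corrected residual is $R_i'=R_i+\rho(R_i)$, where
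\begin{eqnarray}
\rho(x)&=&-\theta_x+\frac1{2f(x)}\frac{d\{f(x)\phi_x^2\}}{dx}\nonumber\\
&=&-e_i(x)\Bigl\{B+uzx+\frac z{2\phi}V_i^{-1}V_i^{(1)}\mu_i'\Bigr\}
-\frac z{2\phi}h_i(x)\nonumber\\
&&{}+\frac z{2\phi}e_i(x)^2\Bigl\{\phi V_i^{1/2}\theta_i
+\frac d{dx}c(\mu_i+V_i^{1/2}x,\phi)\Bigr\},\label{rho}
\end{eqnarray}
and $\rho=0$ where this expression is undefined. These are formulae (5)--(8),
(11) and (13) in the arXiv version of Cordeiro and Simas (2009), whose
$w_i^{1/2}$ must be read as the signed root $u$.

The MLE may fail to exist with positive probability, so a density formula for
$R_i$ has to allow an exceptional event. We say that such a formula \emph{holds
on $I$} if the statistic, after a change on an event of probability
$o(n^{-1})$, has a density on $I$ which satisfies the formula uniformly. For
the unchanged statistic, the formula then gives the probabilities of all Borel
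subsets of $I$ with uniform error $o(n^{-1})$. The result is as follows.

\medskip
{\it Assume (C1)--(C3). Let $L$ be any fixed compact interval near which
(\ref{family}) is twice continuously differentiable in $y$, and let
$I=V_i^{-1/2}(L-\mu_i)$. Then, on $I$,
\begin{equation}\label{density}
f_{R_i}(x)=f(x)-\frac{d\{f(x)\theta_x\}}{dx}
+\frac12\frac{d^2\{f(x)\phi_x^2\}}{dx^2}+o(n^{-1}).
\end{equation}
Suppose also that (\ref{family}) is positive on $L$ and that the correction is
small, in the sense that
\begin{equation}\label{small}
P\{|\rho(R_i)|>\delta\}=o(n^{-1})\quad\hbox{for each }\delta>0.
\end{equation}
Then, on $I$,
\begin{equation}\label{corrected}
f_{R_i'}(x)=f(x)+o(n^{-1})\quad\hbox{and}\quad P(R_i'\le x)=F(x)+o(n^{-1}).
\end{equation}}

Condition (\ref{small}) is implicit in the original argument, which discards
the second moment of $\rho(R_i)$ as $o(n^{-1})$. Section 4 verifies it for the
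normal, gamma and inverse Gaussian models and shows that it cannot be omitted.
It holds in every model if corrections larger than $n^{-1/2}$ in absolute
value are replaced by zero, which does not affect $\rho$ on $I$.

\medskip
We begin the proof with an exact formula. On $D_i$ we have
$\varepsilon_i=\cO(n^{1/10})$ and $d_i=\cO(n^{-1/3})$. Together with
(\ref{leverage}), this gives
\begin{equation}\label{monotone}
R_i=\varepsilon_i+\cO(n^{-1/5}),\qquad
\frac{\partial R_i}{\partial Y_i}=\hat V_i^{-1/2}
+e(\hat\eta_i,R_i)\frac{\partial\hat\eta_i}{\partial Y_i}=V_i^{-1/2}+o(1).
\end{equation}
Fix the other observations in $A_i$. Then $Y_i\mapsto R_i$ maps $N_i$
increasingly onto an interval containing $I$. For $x$ in this interval, let
$t(x)$ be the value of $\hat\eta_i$ when $Y_i$ is chosen to make $R_i=x$. The
function $t$ depends only on the other observations, and the chosen response
is $\mu+xV^{1/2}$ evaluated at $\eta=t(x)$. Define, under the true model,
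$$G(\eta,x)=P\{Y_i\le\mu(\eta)+xV(\eta)^{1/2}\}.$$
By independence, the conditional probability of $\{R_i\le x\}\cap D_i$ is
$G(t(x),x)$ minus the probability of the negligible event
$Y_i<\mu_i-n^{1/10}$. Off $D_i$, give $R_i$ a value outside $I$. Averaging the
conditional densities, we obtain on $I$
\begin{equation}\label{exact}
f_{R_i}(x)=E\Bigl\{(\partial_xG)(t(x),x)
+(\partial_\eta G)(t(x),x)\,\frac{dt}{dx}\Bigr\},
\end{equation}
where expectations involving $t$ are taken over $A_i$.

Dividing (\ref{leverage}) by the derivative in (\ref{monotone}) gives
$dt/dx=uz+o(n^{-1})$ on the whole domain of $t$. Since $t(R_i)=\hat\eta_i$, the
mean value theorem and (\ref{monotone}) show that, on $D_i$ and for $x\in I$,
$$t(x)-\eta_i=d_i+uz(x-\varepsilon_i)+(1+|\varepsilon_i|)\,o(n^{-1}).$$
As $\varepsilon_i$ has mean zero and variance $1/\phi$, it follows from
(\ref{moments}) that
$$E\{t(x)-\eta_i\}=B+uzx+o(n^{-1}),\qquad
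E[\{t(x)-\eta_i\}^2]=z/\phi+o(n^{-1}).$$
Also $t(x)-\eta_i=\cO(n^{-1/3})$, because it is a value of $d_i$.

Now expand (\ref{exact}) about $\eta_i$. The function
$\partial_xG=V^{1/2}\pi(\mu+xV^{1/2};\theta_i,\phi)$ has two derivatives in
$\eta$, which are uniformly continuous on the compact range of
$(\eta,x,\theta_i)$ involved. Its Taylor remainder is therefore
$o(1)\{t(x)-\eta_i\}^2$. With all derivatives taken at $\eta_i$, we get
\begin{eqnarray*}
f_{R_i}&=&f+(B+uzx)\,\partial_\eta\partial_xG
+\frac z{2\phi}\,\partial_\eta^2\partial_xG+uz\,\partial_\eta G+o(n^{-1})\\
&=&f+\partial_x\Lambda+o(n^{-1}),\qquad\hbox{where}\quad
\Lambda=(B+uzx)\,\partial_\eta G+\frac z{2\phi}\,\partial_\eta^2G.
\end{eqnarray*}
The same expansion of $E\{G(t(x),x)\}$ gives
$P(R_i\le x)=F(x)+\Lambda(x)+o(n^{-1})$.

To evaluate $\Lambda$, note that the definition of $G$ gives
$\partial_\eta G=-e\,\partial_xG$ identically. Hence, at $\eta_i$,
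$$\partial_\eta G=-ef,\qquad
\partial_\eta^2G=-f\,\partial_\eta e+e\,\partial_x(ef)=\partial_x(e^2f)-hf.$$
Thus $\Lambda=-f\theta_x+\frac12\partial_x(f\phi_x^2)$, which proves
(\ref{density}).

Finally, let $f$ be positive on $I$, so that $\Lambda=\rho f$. Apply what has
been proved to a slightly larger interval $L^+$, and let $I^+$ correspond to
it. On $I^+$ both $\rho$ and $\partial_x\rho$ are $\cO(n^{-1})$, so
$\psi(x)=x+\rho(x)$ is increasing there and its image contains $I$. By
(\ref{small}), except with probability $o(n^{-1})$, the correction does not
carry a residual from outside $I^+$ into or across $I$. Therefore, for
$x\in I^+$ with $\psi(x)\in I$,
$$f_{R_i'}(\psi(x))=\frac{f+\partial_x(\rho f)+o(n^{-1})}{1+\partial_x\rho}
=f+\rho\,\partial_xf+o(n^{-1})=f(\psi(x))+o(n^{-1}).$$
Likewise $P\{R_i'\le\psi(x)\}=F+\rho f+o(n^{-1})=F(\psi(x))+o(n^{-1})$. This
proves (\ref{corrected}).

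\section{Some particular models}

This section examines condition (\ref{small}). It is not used in the proof
above.

\subsection{Normal and gamma models}
For the normal and gamma models, respectively, (\ref{rho}) reduces to the
expressions of Cordeiro and Simas,
$$\rho(x)=uB+\frac{z\mu_i''}{2\phi}+\frac{u^2z}2x\quad\hbox{and}\quad
\rho(x)=(1+x)\Bigl\{uB+\frac z{2\phi}\Bigl(\frac{\mu_i''}{\mu_i}-u^2\Bigr)
+\frac{u^2z}2x\Bigr\}.$$
On $D_i$ we have $R_i=\cO(n^{1/10})$, so $\rho(R_i)=\cO(n^{-4/5})$ and
(\ref{small}) holds.

\subsection{Inverse Gaussian models}
Put $s(x)=1+\mu_i^{1/2}x$. Then $f$ is proportional to
$s^{-3/2}\exp\{-\phi(s-1)^2/(2\mu_is)\}$ for $s>0$, so
$\rho(x)=(1+x^2)(1+s^{-2})\,\cO(n^{-1})$. The event
$s(\varepsilon_i)<2n^{-1/10}$ is negligible. On the rest of $D_i$,
(\ref{monotone}) gives $s(R_i)\ge n^{-1/10}$. Hence $\rho(R_i)=\cO(n^{-3/5})$
there, and (\ref{small}) holds.

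\subsection{A model with large corrections}
Take $\phi=1$ and $c(y,1)=\sin\{(1-y^2)^{-9}\}$ on $(-1,1)$. Fit a common mean
with the identity link, and let the true $\theta$ be zero. With $s=1-V_ix^2$,
formula (\ref{rho}) gives
$$x+\rho(x)=x\{1+9V_in^{-1}s^{-10}\cos(s^{-9})\}+\cO(n^{-1}).$$
Let $I$ be a short interval centred at zero and $a>0$ a small constant. On the
range $a\le n^{1/10}s\le2a$, the cosine runs through many periods, and its
coefficient lies between two constants greater than one. A fixed fraction of
this range is thus sent into $I$. Formula (\ref{exact}) is valid on this range
too, and it shows that $f_{R_i}$ is bounded away from zero there, because
$\pi$ is bounded away from zero on $(-1,1)$ and $t(x)=\cO(n^{-1/3})$. The
residuals in $I^+$ already contribute $P(\varepsilon_i\in I)+o(n^{-1})$ to
$P(R_i'\in I)$. The excess is therefore at least of order $n^{-1/10}$, and
(\ref{corrected}) fails.

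\section{Conclusion}

The correction of Cordeiro and Simas can be written as
$$\rho f=B\,\partial_\eta G+\frac z{2\phi}\,\partial_\eta^2G
+uzx\,\partial_\eta G.$$
The first two terms are the coverage error of a prediction limit computed from
independent data. The third records that $Y_i$ pulls the fit towards itself.
This is why the bias, variance and leverage of the single quantity
$\hat\eta_i$ determine the law of $R_i$ to order $n^{-1}$.

\section*{Appendix}

We prove the assertions of Section 2. The localization of the MLE is standard
(compare Fahrmeir and Kaufmann, 1985). For the bias we compute a covariance
from a derivative, in the spirit of Stein (1981).

Put $k=\theta'=\mu'/V$ and $\xi_j=Y_j-\mu_j$. The MLE maximizes
$l(\alpha)=\sum_j\{Y_j\theta-b(\theta)\}$, where the functions in the $j$th
term are evaluated at $\bx_j^T\alpha$. This makes sense for every
$Y\in\mathbb R^n$. The gradient and negative Hessian are
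$$U(\alpha)=\sum_jk\,(Y_j-\mu)\,\bx_j,\qquad
J(\alpha)=\sum_j\{w-k'\,(Y_j-\mu)\}\,\bx_j\bx_j^T.$$
Let $\Omega$ be the open set of data for which $U(\beta)$, $J(\beta)-K$ and
$\sum_j(|\xi_j|-E|\xi_j|)$ all have norm less than $n^{2/3}$. Let $A_i$ be the
event that $Y\in\Omega$ for every choice of $Y_i\in N_i$. By (C2), the $\xi_j$
have uniformly bounded moments of each order. The three sums have independent
centred terms, so their $2m$th moments are $\cO(n^m)$. By Markov's inequality,
the event that one of them exceeds $n^{2/3}/2$ in norm is negligible, and so
is $\{Y_i\notin N_i\}$. Moving $Y_i$ within $N_i$ changes the sums by
$\cO(n^{1/10})$. Hence the complement of $D_i$ is negligible.

On $\Omega$ we have $\sum_j|\xi_j|=\cO(n)$, so uniform continuity gives
\begin{equation}\label{hessian}
|J(\alpha)-K|\le n\,\omega(|\alpha-\beta|)+n^{2/3}
\end{equation}
near $\beta$, for a fixed function $\omega$ with $\omega(0+)=0$. By (C1) and
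(C2), the eigenvalues of $J$ then exceed $\lambda n$ on a fixed closed ball
about $\beta$, for some $\lambda>0$. On this ball $l$ is strictly concave and
$$l(\alpha)-l(\beta)\le n^{2/3}|\alpha-\beta|
-\tfrac12\lambda n|\alpha-\beta|^2.$$
Its maximizer over the ball is therefore within $\cO(n^{-1/3})$ of $\beta$, and
is the only zero of $U$ in the ball. Redefine $\hat\beta$ to be this zero on
$\Omega$ and $\beta$ elsewhere. By (C3), this changes it with probability
$o(n^{-1})$.

By (\ref{hessian}), $J=K+o(n)$ on the segment from $\beta$ to $\hat\beta$.
Integration along the segment and the implicit function theorem give, on
$\Omega$,
$$\hat\beta-\beta=\{K^{-1}+o(n^{-1})\}U(\beta),\qquad
\partial\hat\beta/\partial Y_i=\{K^{-1}+o(n^{-1})\}k(\hat\eta_i)\,\bx_i.$$
Since $U(\beta)$ has mean zero and covariance $K/\phi$, the first formula gives
$E(d_i^2)$ in (\ref{moments}). The second gives (\ref{leverage}).

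It remains to find the bias. Let $\eta_j^0$ be the value of $\hat\eta_j$ when
$Y_j$ is replaced by $\mu_j$. It is bounded and independent of $\xi_j$. On
$D_j$, (\ref{leverage}) gives
$k(\hat\eta_j)=k(\eta_j^0)+\{k_j'k_jz_{jj}+o(n^{-1})\}\xi_j$, whence
$$E\{k(\hat\eta_j)\xi_j\}=k_j'\mu_j'z_{jj}/\phi+o(n^{-1}).$$
Expanding $k$ to first order and $\mu$ to second order, and using $E(d_j^2)$,
we also have
$$E\{k(\hat\eta_j)(\hat\mu_j-\mu_j)\}=w_jE(d_j)
+(k_j'\mu_j'+\tfrac12k_j\mu_j'')z_{jj}/\phi+o(n^{-1}).$$
Subtract, multiply by $\bx_j$ and sum over $j$. The left side becomes
$E\{U(\hat\beta)\}$, which is $o(1)$ because $U(\hat\beta)=0$ on $\Omega$. The
terms in $k_j'$ cancel, leaving
$$K\,E(\hat\beta-\beta)=-\frac1{2\phi}\sum_jk_j\mu_j''z_{jj}\,\bx_j+o(1).$$
Multiplication by $\bx_i^TK^{-1}$ completes the proof of (\ref{moments}).

We add two cases in which the second part of (C3) is automatic. If $l$ is
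concave, the zero found above is the global maximizer. Suppose instead that
the parameter set is a fixed compact set on which all linear predictors stay
in a compact part of the interval in (C2). Then
$E\{l(\alpha)-l(\beta)\}\le-\lambda_1n|\alpha-\beta|^2$ for some
$\lambda_1>0$. Outside a negligible event,
$l-E(l)=\sum_j\xi_j\theta(\bx_j^T\alpha)$ has Lipschitz constant $\cO(n)$ and
is $\cO(n^{2/3})$ on any fixed finite net. A fine enough net gives
$l(\alpha)<l(\beta)$ whenever $|\alpha-\beta|\ge r$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barndorff-Nielsen, O.E. and Cox, D.R. (1996). Prediction and asymptotics.
\emph{Bernoulli} 2, 319--340.
\item Cordeiro, G.M. (2004). On Pearson's residuals in generalized linear
models. \emph{Statist. Probab. Lett.} 66, 213--219.
\item Cordeiro, G.M. and McCullagh, P. (1991). Bias correction in generalized
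linear models. \emph{J. Roy. Statist. Soc. B} 53, 629--643.
\item Cordeiro, G.M. and Simas, A.B. (2009). The distribution of Pearson
residuals in generalized linear models. \emph{Comput. Statist. Data Anal.} 53,
3397--3411. arXiv:0809.1856.
\item Cox, D.R. (1975). Prediction intervals and empirical Bayes confidence
intervals. In \emph{Perspectives in Probability and Statistics} (J. Gani, ed.),
47--55. Academic Press.
\item Cox, D.R. and Reid, N. (1987). Approximations to noncentral
distributions. \emph{Canad. J. Statist.} 15, 105--114.
\item Cox, D.R. and Snell, E.J. (1968). A general definition of residuals.
\emph{J. Roy. Statist. Soc. B} 30, 248--275.
\item El Karoui, N. (2013). Asymptotic behavior of unregularized and
ridge-regularized high-dimensional robust regression estimators: rigorous
results. arXiv:1311.2445.
\item Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic
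normality of the maximum likelihood estimator in generalized linear models.
\emph{Ann. Statist.} 13, 342--368.
\item Loynes, R.M. (1969). On Cox and Snell's general definition of residuals.
\emph{J. Roy. Statist. Soc. B} 31, 103--106.
\item Rocha, A.V. and Simas, A.B. (2016). Asymptotic adjustments of Pearson
residuals in exponential family nonlinear models. arXiv:1607.07925.
\item Stein, C.M. (1981). Estimation of the mean of a multivariate normal
distribution. \emph{Ann. Statist.} 9, 1135--1151.
\item Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning
in a Random World}. Springer.
\item Wei, B.-C., Hu, Y.-Q. and Fung, W.-K. (1998). Generalized leverage and
its applications. \emph{Scand. J. Statist.} 25, 25--37.
\end{list}}
\end{document}
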